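# The Square-Root Threshold: When Policy Improvement via World Models Converges

Claude

*Autonomous unpublished manuscript*

## Abstract

On-policy model-based reinforcement learning alternates between fitting a latent world model to the current policy's data and improving the policy in that model. We determine how accurate the model must be for this process to reach an $\varepsilon$-approximate rest point efficiently. Let $H$ be the effective horizon and $L$ the local reward and transition loss. If $L\lesssim\varepsilon/(\sqrt H\log(H/\varepsilon))$, trust-region updates improve the true return monotonically and reach such a point in $\tilde O(\sqrt H/\varepsilon)$ rounds, in every MDP. If $L\gtrsim\varepsilon/\sqrt H$, every algorithm using the given representation needs $\exp(\Omega(LH/\varepsilon))$ samples in the worst case. This holds even with two actions, perfect latent coverage, zero transition loss, and reward loss at most $L$ under all latent policies. Under bounded coverage, we prove a matching upper bound. The cost of convergence thus jumps from polynomial to $\exp(\Omega(\sqrt H))$ at a loss level that vanishes with the horizon.

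## 1 Introduction

*Model-based reinforcement learning* (RL) improves a policy by consulting a learned predictor of the environment. In large state spaces, this *world model* operates on a latent *representation* and is trained with one-step reward and transition losses (Gelada et al., 2019; Hafner et al., 2021). The model is fitted to the policy's data and the policy is fitted to the model, so each update moves the target of the next.

Delgrange, Avalos and Röpke (2025) study this feedback in their work on *deep safe policy improvement* (Deep SPI). They restrict updates to an importance-ratio neighborhood. With exact advantages, they show that repeated updates converge. With a learned model, they show that one update is safe up to an error proportional to the local losses. This leaves open the question about the full learning process: **how small must the losses be for the alternation of model fitting and policy improvement to converge?**

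We show that the critical loss is $\varepsilon/\sqrt H$, up to one logarithmic factor. Below it, the neighborhood update is safe and converges quickly. Above it, reaching a rest point takes $\exp(\Omega(LH/\varepsilon))$ samples, whatever trust region, replay scheme or fitting rule is used. This lower bound is our main result, and its exponent is optimal under bounded coverage. Finally, we show that giving the representation memory can evade the lower bound by making every policy a rest point.

### 1.1 Related Work

**Safe updates.** Conservative policy iteration (Kakade and Langford, 2002) and mirror learning (Kuba et al., 2022) obtain monotone improvement from true advantages. Deep SPI uses model advantages in a neighborhood of radius $O(1/H)$. In the worst case, its bound certifies progress only for losses $O(\varepsilon/H)$. Our analysis below the threshold combines two familiar tools: differences of simulation identities (e.g., Ariq and Ahmad, 2026) and moments of importance weights (e.g., Metelli et al., 2018).

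**Self-consistent models.** Fixed points of on-policy approximation exist and can have good performance (de Farias and Van Roy, 2000; Van Roy, 2006). The natural iterations may oscillate (Gordon, 1996), but converge when the policy responds weakly to the values (Perkins and Precup, 2002). The economic counterpart is Berk–Nash equilibrium (Esponda and Pouzo, 2016), for which Li and Oikonomou (2024) prove a conditional quasi-polynomial lower bound.

**Performativity.** In performative prediction and performative RL, the environment reacts directly to the deployed policy (Perdomo et al., 2020; Mandal et al., 2023). The closest result to ours is by Anagnostides et al. (2026). They prove a phase transition in the sensitivity of this reaction, including an exponential query lower bound. Mandal (2026) studies the weaker goal of a stable mixture of policies. Our environment is one fixed MDP, which sees only sampled actions, and our parameter is the prediction loss. The threshold $H^{-1/2}$ and the exponent $LH/\varepsilon$ both come from this difference.

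**Hard fixed points.** We use the idea of hiding a path in a continuous map (Hirsch et al., 1989) and of encoding its vertices by an error-correcting code (Rubinstein, 2016). Our map is also related to the Lipschitz maps without approximate fixed points of Lin and Sternfeld (1985). We need one further property: the map must be computable from $H$ sampled actions with error $O(H^{-1/2})$, although its dimension grows with $H$.

## 2 Background

**Markov decision processes.** An MDP $\langle\mathcal S,\mathcal A,P,R,\mu,\gamma\rangle$ has a measurable state space, finitely many actions, rewards $|R|\le1$, an initial distribution $\mu$, and a discount $\gamma\in[\frac12,1)$. Put $H=1/(1-\gamma)$. Let $T$ be independent of the trajectory, with $\mathbb P(T=t)=(1-\gamma)\gamma^t$. The *occupancy measure* $\xi_\pi$ is the law of $(s_T,a_T)$ under $\pi$. The normalized return is $J(\pi)=\mathbb E_{\xi_\pi}R\in[-1,1]$.

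**Representations.** An encoder $\phi:\mathcal S\to\mathcal Z$ takes $K$ values, and we write $z=\phi(s)$. For $0<\beta\le1/|\mathcal A|$, let $\Pi_\beta$ be the set of latent policies with $\pi(a\mid z)\ge\beta$ for all $z,a$. Some such floor is needed because on-policy losses say nothing about untried actions.

**World models and local losses.** A world model $\bar M=(\bar R,\bar P)$ is an MDP on $\mathcal Z$ with $|\bar R|\le1$. We write $\bar V^\pi,\bar Q^\pi,\bar A^\pi$ for its usual value, action-value and advantage functions, so that $|\bar V^\pi|,|\bar Q^\pi|\le H$. Its local losses are

$$L_R=\mathbb E_{\xi_\pi}|R(s,a)-\bar R(z,a)|,\qquad L_P=\mathbb E_{\xi_\pi}\,d_{TV}\big(\phi_\sharp P(\cdot\mid s,a),\bar P(\cdot\mid z,a)\big).$$

We combine them as

$$\mathcal L(\pi,\bar M)=L_R+2H\,L_P .$$

For discrete latent spaces, this is the quantity $L_R+\gamma K_VL_P$ of Deep SPI, up to a factor of two.

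The encoder is **$L$-accurate** if every $\pi\in\Pi_\beta$ has a model with $\mathcal L(\pi,\bar M)\le L$. That model may depend on $\pi$. The encoder has **coverage $D$** if $\mathbb P_\pi(z_t=z)\ge\xi_\pi(z)/D$ for all $t$, $z$ and $\pi\in\Pi_\beta$.

**The learning loop.** Fix a radius $\eta\in(0,1)$. Round $n$ obtains a model $\bar M_n$ for $\pi_n$ and sets, at each $z$,

$$\pi_{n+1}(\cdot\mid z)\in\arg\max\Big\{\sum_a q(a)\bar A_n^{\pi_n}(z,a)\;:\;q\in\Delta(\mathcal A),\ q\ge\beta,\ \Big|\frac{q(a)}{\pi_n(a\mid z)}-1\Big|\le\eta\ \ \forall a\Big\}.\tag{1}$$

This is the Deep SPI neighborhood update with constant $1+\eta$, applied to model advantages and restricted to $\Pi_\beta$.

## 3 Far from home: an accurate model can point the wrong way

Consider one latent state, actions $\pm1$, and $\gamma>\frac12$. The true state records the time and the mean $\bar a_t$ of the past actions, with $\bar a_0=0$. The reward is $\lambda(a_t-2\bar a_t)$, where $0<\lambda\le\frac13$.

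For a policy with mean action $x$, the model $\bar R(a)=\lambda(a-2x)$ has loss at most $2\lambda\,\mathbb E\min(1,T^{-1/2})\le8\lambda/\sqrt H$. This model always recommends increasing $x$. However, $J=-\lambda(2\gamma-1)x$. For every radius $\eta$, the loop therefore descends to the worst policy in $\Pi_\beta$.

The model omits a statistic that fluctuates by only $H^{-1/2}$ under any one policy, yet changes by a constant between policies. In this example the loop at least settles. We will show that even settling can be out of reach.

**Definition 1 (Rest point).** The *gap* of $\pi$ in $\bar M$ is

$$G(\pi,\bar M)=\max_{\pi'\in\Pi_\beta}\ \mathbb E_{z\sim\xi_\pi}\sum_a\pi'(a\mid z)\bar A^\pi(z,a).$$

For $\varepsilon\in(0,1]$, a pair $(\pi,\bar M)$ with $\pi\in\Pi_\beta$ is an **$\varepsilon$-rest point** if $\mathcal L(\pi,\bar M)\le\varepsilon$ and $G(\pi,\bar M)\le\varepsilon$.

At a rest point, the model fits the policy's data and offers the policy little improvement. This is a minimal requirement for convergence. Indeed, $\pi_n+\eta\beta(\pi'-\pi_n)$ is feasible in (1) for every $\pi'\in\Pi_\beta$, so

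$$\eta\beta\,G(\pi_n,\bar M_n)\le\mathbb E_{\xi_{\pi_n}}\sum_a\pi_{n+1}(a\mid z)\bar A_n^{\pi_n}(z,a)\le H\max_z\|\pi_{n+1}(\cdot\mid z)-\pi_n(\cdot\mid z)\|_1.\tag{2}$$

A loop with accurate models can thus stop moving only at a rest point.

**Theorem 1 (The square-root threshold).** Let $|\mathcal A|=2$ and $\beta=\frac14$. Consider the task of finding an $\varepsilon$-rest point with probability at least $\frac23$, given an $L$-accurate encoder. There are absolute constants $c,C,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$:

- **(a)** If $L\le c\,\varepsilon/(\sqrt H\log(H/\varepsilon))$, then $\mathrm{poly}(K,H,1/\varepsilon)$ environment steps suffice in every MDP.
- **(b)** If $C\varepsilon/\sqrt H\le L\le\varepsilon$, then $\exp(cLH/\varepsilon)$ steps are necessary, even for finite MDPs with $K\le CH$ and coverage $1$.
- **(c)** If the coverage is $D$ and $0<L\le\varepsilon/(8D)$, then $\exp(CDLH/\varepsilon)\cdot\mathrm{poly}(K,H,D,1/\varepsilon)$ steps suffice.

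For example, fix $\varepsilon$ and take $L=H^{-\alpha}$, with bounded coverage and polynomially many latent states. The complexity is polynomial for $\alpha>\frac12$ and $\exp(\Theta(H^{1-\alpha}))$ for $0<\alpha<\frac12$.

**Roadmap.** Section 4 treats losses below the threshold (Theorem 2). Section 5 gives the lower bound and the matching upper bound (Theorems 3 and 4). Section 6 considers representations with memory (Theorem 5). All proofs are in the appendix.

## 4 Homecoming: safe convergence below the threshold

For any finite $\mathcal A$ and any floor $\beta$, set

$$p=\Big\lceil3\log_2\frac{100H}{\beta\varepsilon}\Big\rceil,\qquad\eta=\frac1{4p\sqrt H},\qquad L_0(\varepsilon)=\frac{\eta\beta\varepsilon}{8}.$$

**Theorem 2 (Safe convergence).** In any MDP, run (1) from any $\pi_0\in\Pi_\beta$ with any models satisfying $\mathcal L(\pi_n,\bar M_n)\le L_0(\varepsilon)$.

1. If $G(\pi_n,\bar M_n)>\varepsilon$, then $J(\pi_{n+1})\ge J(\pi_n)+\eta\beta\varepsilon/4$.
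2. An $\varepsilon$-rest point is reached after at most $32p\sqrt H/(\beta\varepsilon)$ updates.
3. Its policy $\pi$ is nearly stationary for the true return: for all $\pi'\in\Pi_\beta$,
$$\frac{J(\pi+\eta\beta(\pi'-\pi))-J(\pi)}{\eta\beta}\le3\varepsilon.$$

No coverage is required. The proof treats one round at a time, so the encoder may be relearned between rounds, provided it still expresses the current policy. The example of Section 3, with $\beta=\frac14$ and $\lambda=4\varepsilon$, shows that monotonicity can fail at loss $32\varepsilon/\sqrt H$.

## 5 Caught in the web: exponential cost above the threshold

The lower bound allows much more than ordinary interaction. The agent sees the true state, can sample any state–action pair, and can request an accurate model for any policy.

**Theorem 3 (Accurate models, unreachable rest points).** There are absolute constants $c,C>0$ with the following property. Let $\varepsilon\le1/30000$, $C\varepsilon/\sqrt H\le L\le\varepsilon$, and $\beta=\frac14$. There is a family of finite two-action MDPs that differ only in their rewards and share an encoder $\phi$ with $K\le CLH/\varepsilon$, such that:

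1. Under every policy, the latent states are independent and uniform.
2. Every $\pi\in\Pi_\beta$ has a model $\bar M_\pi$ with $L_P=0$ and $L_R\le L$.
3. On a uniformly random member of the family, any randomized algorithm making at most $\exp(cLH/\varepsilon)$ queries outputs an $\varepsilon$-rest point with probability less than $\frac13$.

A query is either a pair $(s,a)$, answered by its reward and a sampled successor, or a policy $\pi$, answered by $\bar M_\pi$. The output may use any world model and any encoder of the form $\psi\circ\phi$.

**The construction.** A policy determines a vector $x\in[-1,1]^d$ of mean actions. The environment estimates $x$ from the actions of the current episode and evaluates a map $f$ at the estimate. Rewards are chosen so that the best response in the model has mean actions close to $f(x)$. Rest points are then approximate fixed points of $f$, and these lie only at the end of a hidden path of length $e^{\Omega(d)}$.

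The difficulty is to keep the loss small. The estimate of $x$ has error of order $\sqrt{d/H}$. Using only that $f$ is Lipschitz would therefore give an exponent $L^2H/\varepsilon^2$, which is a constant at the threshold. We build a map that, near any point, reads only a bounded number of linear statistics of $x$. All the others are screened out after $O(d)$ steps. The loss becomes $O(\varepsilon(H^{-1/2}+d/H))$. The first term sets the threshold, and the second allows $d\asymp LH/\varepsilon$.

The next theorem shows that this exponent cannot be improved under bounded coverage.

**Theorem 4 (Matching upper bound).** Suppose that $\phi$ is $L$-accurate with coverage $D$, and that $0<L\le\varepsilon/(8D)$. Put $T_0=\lceil8DLH/\varepsilon\rceil$. With probability at least $\frac23$, an $\varepsilon$-rest point can be found from
$$|\mathcal A|^{2T_0}\cdot\mathrm{poly}(K,|\mathcal A|,H,D,1/\varepsilon)$$
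episodes of the uniform policy, each of length at most $T_0$.

Informally, a model that is accurate over a whole episode is nearly determined by the first $T_0$ steps. Importance sampling over those steps then yields models for all policies at once. The theorem bounds the number of samples, not the running time.

## 6 The symbiote: when the representation has memory

Theorem 3 concerns encoders of the form $\psi\circ\phi$. A recurrent encoder, which may depend on the history, escapes it for the following reason. In this section, we allow a latent space in $\mathcal Z\times\mathbb R$ and any bounded reward predictor.

**Theorem 5 (One coordinate locks in any policy).** Take any MDP, encoder, latent policy $\pi$ and model $\bar M$, and let $\varsigma^2=\mathbb E_{\xi_\pi}[\bar A^\pi(z,a)^2]$. After adding one bounded recurrent coordinate to the encoder, there is a model in which $\pi$ is exactly optimal. Under $\pi$, its transition loss equals that of $\bar M$, and its reward loss is larger by at most $2\varsigma/\sqrt H$.

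In the family of Theorem 3, $2\varsigma/\sqrt H\le L$ for every $\bar M_\pi$. With memory, every policy in $\Pi_\beta$ therefore has gap zero in some model of loss at most $2L$. At that loss level, convergence alone says nothing about the policy. Below the threshold, Theorem 2 shows that it certifies approximate stationarity.

## 7 Conclusion and Future Work

Local losses govern the convergence of on-policy model-based RL through the ratio $L\sqrt H/\varepsilon$. When this ratio is small, importance-ratio trust regions give safe and fast convergence. Once it exceeds a constant, no method using the given representation converges efficiently in the worst case.

Three questions remain. The two sides of the threshold differ by a logarithmic factor. The lower-bound exponent is shown to be optimal only under bounded coverage. Finally, the constants in Theorem 3 are large and unoptimized, so it describes scaling with the horizon and does not locate the transition at practical discount factors.

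# Appendix

**Notation.** Write $Y(s,a)=(R(s,a),\phi_\sharp P(\cdot\mid s,a))$ and $\bar M(z,a)=(\bar R(z,a),\bar P(\cdot\mid z,a))$. With the norm $\|(r,v)\|=|r|+H\|v\|_1$, we have $\mathcal L(\pi,\bar M)=\mathbb E_{\xi_\pi}\|Y-\bar M\|$. Define the residual

$$\delta(s,a)=R(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot\mid s,a)}\bar V^\pi(\phi(s'))-\bar Q^\pi(z,a).$$

The model's Bellman equation and the bound $|\bar V^\pi|\le H$ give

$$|\delta|\le2H,\qquad\mathbb E_{\xi_\pi}|\delta|\le\mathcal L(\pi,\bar M).\tag{3}$$

## A Safe Convergence: Proof of Theorem 2

Fix $(\pi,\bar M)$ with loss at most $L_0=L_0(\varepsilon)$, and a latent policy $\tilde\pi$ with $|\tilde\pi/\pi-1|\le\eta$. Put

$$g(z)=\sum_a\tilde\pi(a\mid z)\bar A^\pi(z,a),\qquad W=\prod_{t=0}^{T}\frac{\tilde\pi(a_t\mid z_t)}{\pi(a_t\mid z_t)}.$$

Expectations without a subscript are taken under $\pi$.

**A difference identity.** Telescoping gives
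$$J(\tilde\pi)=(1-\gamma)\mathbb E_\mu\bar V^\pi(z_0)+\mathbb E_{\xi_{\tilde\pi}}[\bar A^\pi+\delta].$$
Subtract the same identity for $\pi$, in which the advantage has mean zero, and change measure:

$$J(\tilde\pi)-J(\pi)=\mathbb E[Wg(z_T)]+\mathbb E[(W-1)\,\delta(s_T,a_T)].\tag{4}$$

**Moments of $W$.** Each factor of $W$ is $1+X$, where $X$ has conditional mean zero and $|X|\le\eta$. Since $p\ge2$ and $p\eta\le\frac14$, Bernoulli's inequality gives $(1-\eta)^{-(p+2)}\le2$. For $q=\pm p$, Taylor's theorem then bounds the conditional mean of $(1+X)^q$ by

$$1+p(p+1)\eta^2\le1+\frac1{8H}.$$

By successive conditioning,

$$\mathbb EW^{q}\le(1-\gamma)\sum_{t\ge0}\gamma^t\Big(1+\frac1{8H}\Big)^{t+1}\le\frac87\cdot\frac{17}{16}<2.$$

Let $\Xi=W\mathbf 1\{W>2\}+\mathbf 1\{W<\frac12\}$. The two moment bounds give $\mathbb E\Xi\le6\cdot2^{-p}$. Our choice of $p$ satisfies $2^{p/2}\ge p$ and $2^{p/2}\ge768H^{3/2}/(\beta\varepsilon)$. Hence $2H\,\mathbb E\Xi\le L_0/2$.

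Pointwise, $\frac12-\Xi\le W\le2+\Xi$ and $|W-1|\le1+\Xi$. Using (3), we obtain, for every random variable $0\le h\le2H$,

$$|\mathbb E[(W-1)\delta]|\le\tfrac32L_0,\qquad\tfrac12\mathbb Eh-\tfrac12L_0\le\mathbb E[Wh]\le2\mathbb Eh+\tfrac12L_0.\tag{5}$$

**Parts 1 and 2.** Take $\pi=\pi_n$ and $\tilde\pi=\pi_{n+1}$. Then $0\le g\le2H$, because $\pi_n$ is feasible in (1). By (2), $\mathbb Eg\ge\eta\beta G$. Equations (4) and (5) give

$$J(\pi_{n+1})-J(\pi_n)\ge\tfrac12\eta\beta G-2L_0=\eta\beta\,(G/2-\varepsilon/4).$$

This proves part 1. Since $J\in[-1,1]$, at most $8/(\eta\beta\varepsilon)=32p\sqrt H/(\beta\varepsilon)$ consecutive rounds have $G>\varepsilon$. As $L_0\le\varepsilon$, part 2 follows.

**Part 3.** Take $\tilde\pi=\pi+\eta\beta(\pi'-\pi)$, and let
$$h(z)=\eta\beta\max_{q\in\Delta(\mathcal A),\,q\ge\beta}\sum_aq(a)\bar A^\pi(z,a).$$
Then $g\le h$, $0\le h\le2H$, and $\mathbb Eh=\eta\beta G\le\eta\beta\varepsilon$. By (4) and (5), $J(\tilde\pi)-J(\pi)\le2\eta\beta\varepsilon+2L_0\le3\eta\beta\varepsilon$. ∎

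## B The Lower Bound: Proof of Theorem 3

### B.1 A map whose approximate fixed points lie at the end of a path

Let $\theta=\frac1{10}$, and let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$. For $\sigma\in[1,N]$, define $e(\sigma)$ by linear interpolation between consecutive basis vectors. Set $e(\sigma)=e_1$ for $\sigma<1$ and $e(\sigma)=e_N$ for $\sigma>N$.

For $y\in\mathbb R^N$, define

$$w_k=\Big(y_k-\max\big(\{\theta\}\cup\{y_j:|j-k|\ge2\}\big)\Big)_+,\qquad m=\sum_kw_k.$$

If $|j-k|\ge2$, then $w_j$ and $w_k$ cannot both be positive, since this would give $y_j>y_k>y_j$. So when $m>0$, we have $w=m\,e(\sigma)$ for a unique $\sigma\in[1,N]$. Put

$$\kappa=\min(10m,1),\qquad b=\max(-1,\min(20m-3,1)),\qquad F(y)=(1-\kappa)e_1+\kappa\,e(\sigma+b).$$

When $m=0$, put $F(y)=e_1$. Thus $F(y)$ is always a probability vector. It moves a weak signal backward along the path and a strong signal forward.

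**Lemma 1.** Write $y\vee\theta$ for the coordinatewise maximum.

1. $\|F(y)-F(y')\|_1\le800\,\|y\vee\theta-y'\vee\theta\|_\infty$.
2. If $\|F(y)-y\|_\infty\le\theta$, then $F(y)=e_N$. In particular, $y_N$ is the unique largest coordinate of $y$.

*Proof.* (1) Replacing $y$ by $y\vee\theta$ leaves $w$ unchanged. Each $w_k$ is $2$-Lipschitz in the supremum norm, and $w-w'$ has at most four nonzero entries. Therefore
$$\Delta:=\|w-w'\|_1\le8\|y\vee\theta-y'\vee\theta\|_\infty.$$

For $\sigma,\sigma'\in[1,N]$,

$$\min(|\sigma-\sigma'|,1)\le\|e(\sigma)-e(\sigma')\|_1\le2\min(|\sigma-\sigma'|,1),\tag{6}$$

and the upper bound holds for all real $\sigma,\sigma'$. For the lower bound, there are three cases. Points in the same unit segment are at distance $2|\sigma-\sigma'|$. Points $k-r$ and $k+r'$ in adjacent segments are at distance $r+r'+|r-r'|$. All other pairs have disjoint supports.

Suppose $m,m'>0$. By (6),

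$$\|F(y)-F(y')\|_1\le2|\kappa-\kappa'|+2\kappa\|e(\sigma)-e(\sigma')\|_1+2|b-b'|.$$

We have $|\kappa-\kappa'|\le10\Delta$ and $|b-b'|\le20\Delta$. Also,
$$\kappa\|e(\sigma)-e(\sigma')\|_1\le10\|me(\sigma)-me(\sigma')\|_1\le10(\Delta+|m-m'|)\le20\Delta.$$
The total is at most $100\Delta$. If $m=0$, the distance is at most $2\kappa'\le20\Delta$, and the case $m'=0$ is symmetric.

(2) The hypothesis has two consequences.

- **(i)** The support of $w$ lies in that of $F(y)$, because $w_k>0$ implies $y_k>\theta$.
- **(ii)** If $F(y)=e(\sigma')$ for some $\sigma'$, then $m\ge0.3$. Indeed, some $k$ has $F_k(y)\ge\frac12$ and $F_j(y)=0$ whenever $|j-k|\ge2$. Hence $w_k\ge\frac12-2\theta$.

By (ii), $m\ne0$. Suppose $0<m\le0.1$, so that $b=-1$. The support of $F(y)$ then contains no index above $\max(1,\lceil\sigma\rceil-1)$. By (i), it contains $\lceil\sigma\rceil$. Thus $\sigma=1$ and $F(y)=e_1$, which contradicts (ii).

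Therefore $m>0.1$ and $\kappa=1$. Now (ii) gives $m\ge0.3$, so $b=1$. The support of $F(y)=e(\sigma+1)$ contains no index below $\min(\lfloor\sigma\rfloor+1,N)$. By (i), it contains $\lfloor\sigma\rfloor$. Thus $\sigma=N$ and $F(y)=e_N$. ∎

### B.2 The environments

On $\mathbb R^d$, use the inner product $\langle x,v\rangle=\frac1d\sum_ix_iv_i$. Let $\rho=\frac1{800}$ and $d=\lceil5\rho^{-2}\log N\rceil$. Fix $N$ *codewords* in $\{\pm1\}^d$ whose pairwise inner products are at most $\rho$ in absolute value. They exist because, by Hoeffding's inequality, random vectors fail with probability at most $N^2e^{-d\rho^2/2}<1$.

The set of codewords and a first codeword $v_1$ are public. A member of the family is specified by an ordering $v_2,\dots,v_N$ of the others. Define

$$y(x)=(\langle x,v_k\rangle)_{k\le N},\qquad f(x)=\sum_kF_k(y(x))\,v_k\in[-1,1]^d.$$

Let $\mathcal A=\{\pm1\}$, $U=\{-1+\frac{2j-1}{60}:1\le j\le60\}$, and $\mathcal Z=[d]\times U$. The latent states $z_t=(i_t,u_t)$ are drawn independently and uniformly, whatever the actions. This gives part 1 of the theorem.

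With $\bar t=\min(t,\lceil H\rceil)$, the true state is $s_t=(z_t,\bar t,\hat x_t)$, where $\hat x_0=0$ and

$$\hat x_t(i)=\frac{2d}{\bar t}\sum_{\tau<\bar t}a_\tau\mathbf 1\{i_\tau=i\}.$$

The encoder is $\phi(s_t)=z_t$. The state space is finite, and the transitions are Markov and do not depend on the ordering. With $\lambda=30000\,\varepsilon\le1$, the reward is

$$R(s_t,a)=\tfrac\lambda2\,a\,\big(f_{i_t}(\hat x_t)-u_t\big).$$

For $\pi\in\Pi_{1/4}$, put
$$\alpha(z)=2\sum_aa\,\pi(a\mid z)\in[-1,1],\qquad x^\pi_i=\frac1{60}\sum_{u\in U}\alpha(i,u).$$
The model $\bar M_\pi$ has uniform transitions, so that $L_P=0$, and reward

$$\bar R_\pi((i,u),a)=\tfrac\lambda2\,a\,\big(f_i(x^\pi)-u\big).$$

### B.3 Every policy has an accurate model

**Lemma 2.** There is an absolute constant $C_1\ge1$ such that, for all $\pi\in\Pi_{1/4}$,

$$\mathcal L(\pi,\bar M_\pi)\le C_1\lambda\Big(\frac1{\sqrt H}+\frac{\log N}H\Big).$$

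*Proof.* Write $y=y(x^\pi)$ and $\hat y_t=y(\hat x_t)$. The reward error at time $t$ is at most $\frac\lambda2\|F(\hat y_t)-F(y)\|_1$. For $1\le t\le\lceil H\rceil$,

$$\hat y_{t,k}=\frac1t\sum_{\tau<t}2a_\tau v_k(i_\tau)$$

is an average of $t$ independent variables in $[-2,2]$, each with mean $y_k$.

Let $B=\{k:y_k>\theta/2\}$. Since $\langle x^\pi,x^\pi\rangle\le1$, Cauchy–Schwarz gives

$$\frac{|B|}{20}\le\Big\langle x^\pi,\sum_{k\in B}v_k\Big\rangle\le\sqrt{|B|+\rho|B|^2}.$$

Hence $|B|\le800$. Bounding a maximum by a Euclidean norm,
$$\mathbb E\max_{k\in B}|\hat y_{t,k}-y_k|\le\sqrt{3200/t}\le57/\sqrt t.$$

For $k\notin B$, Hoeffding's inequality gives $\mathbb P(\hat y_{t,k}>\theta)\le e^{-t/3200}$. If none of these events occurs, then $\hat y_t\vee\theta$ and $y\vee\theta$ agree outside $B$. By Lemma 1(1), and since $F$ takes values in the simplex,

$$\mathbb E\|F(\hat y_t)-F(y)\|_1\le\omega(t):=\min\Big(2,\frac{45600}{\sqrt t}\Big)+2\min\big(1,Ne^{-t/3200}\big).$$

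This also holds at $t=0$, with $\omega(0)=4$. The function $\omega$ is nonincreasing, and $\sum_{t<\lceil H\rceil}\omega(t)=O(\sqrt H+\log N)$. Therefore

$$\mathbb E\,\omega(\min(T,\lceil H\rceil))\le\frac1H\sum_{t<\lceil H\rceil}\omega(t)+\omega(\lceil H\rceil)\le\frac2H\sum_{t<\lceil H\rceil}\omega(t),$$

which proves the claim. ∎

Now put
$$\Lambda=\frac{LH}{2C_1\lambda},\qquad N=\lfloor e^\Lambda\rfloor,$$
and require $C\ge600000\,C_1$. The hypothesis $L\ge C\varepsilon/\sqrt H$ gives $C_1\lambda/\sqrt H\le L/20$ and $\Lambda\ge10\sqrt H\ge14$. Lemma 2 yields $\mathcal L(\pi,\bar M_\pi)\le L/20+L/2\le L$, which is part 2. Also $K=60d=O(LH/\varepsilon)$, and we enlarge $C$ if needed.

### B.4 Every rest point reveals the last codeword

**Lemma 3.** Let $(\pi,\bar M)$ be an $\varepsilon$-rest point for an encoder $\psi\circ\phi$, and view $\pi$ as a policy on $\mathcal Z$. Then $v_N$ is the unique codeword maximizing $\langle x^\pi,v\rangle$.

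*Proof.* View $\bar Q^\pi$ and $\bar V^\pi$ as functions on $\mathcal Z$ through $\psi$. This leaves the gap unchanged, since the maximization in Definition 1 is statewise.

The next latent state is uniform, so $\delta(s,a)=R(s,a)+c_0-\bar Q^\pi(z,a)$ for a constant $c_0$. By (3) and part 2,

$$\mathbb E_{\xi_\pi}\big|\bar Q^\pi-c_0-\bar R_\pi\big|\le\varepsilon+L\le2\varepsilon.$$

Every $\pi'\in\Pi_{1/4}$ satisfies $|\pi'-\pi|\le\frac12\le2\pi$. Hence

$$\max_{\pi'\in\Pi_{1/4}}\mathbb E_z\sum_a(\pi'-\pi)(a\mid z)\,\bar R_\pi(z,a)\le G(\pi,\bar M)+4\varepsilon\le5\varepsilon.$$

Write $f=f(x^\pi)$ and $\alpha^*(i,u)=\operatorname{sgn}(f_i-u)$, with $\operatorname{sgn}0=1$. Evaluating the maximum on the left gives

$$\frac\lambda4\,\mathbb E_{i,u}\big[\,|f_i-u|\cdot|\alpha^*(i,u)-\alpha(i,u)|\,\big]\le5\varepsilon.$$

For each $i$, at most one $u\in U$ has $|f_i-u|<\frac1{60}$. It follows that

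$$\mathbb E_{i,u}|\alpha^*-\alpha|\le\frac{1200\,\varepsilon}\lambda+\frac2{60}=0.04+\frac1{30}.$$

If exactly $j$ grid points are at most $f_i$, then $\mathbb E_u\alpha^*(i,u)=-1+\frac{2j}{60}$, which is within $\frac1{60}$ of $f_i$. Thus $\mathbb E_i|x_i^\pi-f_i|\le0.09$.

Finally, $|\langle f,v_k\rangle-F_k(y(x^\pi))|\le\rho$ for every $k$. So

$$\|y(x^\pi)-F(y(x^\pi))\|_\infty\le0.09+\rho<\theta,$$

and Lemma 1(2) applies. ∎

### B.5 The last codeword is hard to find

Close the path into a cycle by adding the arc $v_N\to v_1$. A uniformly random ordering then gives a uniformly random cyclic order. A *link query* asks for the successor of a codeword, or for the predecessor of a codeword other than $v_1$.

**Four link queries evaluate $f$ at any $x\in\mathbb R^d$.** The correlations of $x$ with all codewords are public. Choose a codeword of largest correlation by a fixed rule, and let $k$ be its unknown position. Walk two steps in each direction from it, stopping at an end of the path.

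We have $w_j=0$ for $|j-k|\ge2$. For $|j-k|\le1$, computing $w_j$ requires only the public correlations and the identities of the neighbors of $v_j$, which the walk has revealed. Moreover, $\sigma+b\in[k-2,k+2]$. So $f(x)$ is a known combination of $v_1$ and the codewords visited.

Each query of Theorem 3 needs one evaluation of $f$. Suppose an algorithm makes $q$ queries and outputs an $\varepsilon$-rest point. By Lemma 3, we can read off $v_N$ and ask for its successor. This reveals the arc into $v_1$ within $4q+1$ link queries.

**Revealing that arc takes $\Omega(N)$ link queries.** Suppose $j$ arcs are known, none of them entering $v_1$. They divide the codewords into $N-j$ paths, and all cyclic orders of these paths are conditionally equally likely. A new successor query returns $v_1$ with probability at most $1/(N-j-1)$. A predecessor query never reveals the arc into $v_1$.

For $q\le N/20$, and since $N\ge100$, the success probability is therefore at most

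$$\frac{4q+1}{N-4q-1}<\frac13.$$

As $\Lambda\ge14$, we have $N/20\ge e^{\Lambda/2}$. This proves part 3 with $c=1/(120000\,C_1)$, and with it Theorem 1(b). ∎

## C Learning from Samples: Proofs of Theorem 1(a) and Theorem 4

For a distribution $\nu$ on $\mathcal S\times\mathcal A$, let $\bar M^\nu(z,a)=\mathbb E_\nu[Y\mid z,a]$. By Jensen's inequality, every model $\bar M$ satisfies

$$\mathbb E_\nu\|\bar M^\nu-\bar M\|\le\mathbb E_\nu\|Y-\bar M\|.\tag{7}$$

Consider sampled transitions $(z_j,a_j,r_j,z_j')$ with positive weights $W_j$. Let $\hat\nu(z,a)$ and $\hat S(z,a)$ be the sample means of
$$W_j\mathbf 1\{z_j=z,a_j=a\}\qquad\text{and}\qquad W_j\mathbf 1\{z_j=z,a_j=a\}\,(r_j,e_{z'_j}),$$
where $e_{z'}$ is the point mass at $z'$. The *empirical model* is $\hat M=\hat S/\hat\nu$, with a fixed default value where $\hat\nu=0$. It is a valid world model.

Suppose every entry of $\hat\nu$ and $\hat S$ is within $\zeta$ of the corresponding entry of $\nu(z,a)$ and $\nu(z,a)\bar M^\nu(z,a)$. At each $(z,a)$,
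$$\nu\,\|\hat M-\bar M^\nu\|\le|\nu-\hat\nu|\,\|\hat M\|+\|\hat S-\nu\bar M^\nu\|\le(1+H)\zeta+(1+HK)\zeta.$$
Summing over $(z,a)$,

$$\mathbb E_\nu\|\hat M-\bar M^\nu\|\le4HK^2|\mathcal A|\,\zeta.\tag{8}$$

**Proof of Theorem 1(a).** For $c$ small enough, $L\le L':=L_0(\varepsilon/2)/3$. A transition from $\xi_\pi$ costs $H$ steps in expectation. By (7), $\mathcal L(\pi,\bar M^{\xi_\pi})\le2L'$. By (8) and Hoeffding's inequality, polynomially many unweighted samples give a model of loss at most $3L'$. They also estimate its gap to within $\varepsilon/4$, since the gap is the $\xi_\pi$-mean of a known function of $z$ bounded by $2H$.

Run the loop of Theorem 2 with parameter $\varepsilon/2$. Stop when the estimated gap is at most $3\varepsilon/4$. Every earlier round has gap above $\varepsilon/2$, so the loop stops after polynomially many rounds, at an $\varepsilon$-rest point. Choose the sample sizes so that all estimates are correct with probability $\frac56$. By Markov's inequality, capping the number of steps at six times the bound on its expectation loses at most another $\frac16$. ∎

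**Proof of Theorem 4.** Let $\nu_\pi$ be the law of $(s_T,a_T)$ under $\pi$, conditioned on $T<T_0$. Then $\xi_\pi\ge(1-\gamma^{T_0})\nu_\pi$, and

$$1-\gamma^{T_0}\ge\tfrac12\min(T_0/H,1)\ge4DL/\varepsilon.$$

Coverage gives $\xi_\pi(z,a)\le D\nu_\pi(z,a)$. Let $\bar M$ have loss at most $L$ under $\pi$. By (7),

$$\mathcal L(\pi,\bar M^{\nu_\pi})\le L+D\,\mathbb E_{\nu_\pi}\|\bar M-\bar M^{\nu_\pi}\|\le L+\frac{DL}{1-\gamma^{T_0}}\le\frac\varepsilon2.\tag{9}$$

*Estimating all models at once.* For each episode, draw $T$ conditioned on $T<T_0$, run the uniform policy, and keep the transition at time $T$. For a policy $\pi$, give this transition the weight
$$W_\pi=\prod_{t\le T}|\mathcal A|\,\pi(a_t\mid z_t).$$
The resulting $\hat\nu_\pi$ and $\hat S_\pi$ are unbiased for $\nu_\pi$ and $\nu_\pi\bar M^{\nu_\pi}$. The weight is at most $|\mathcal A|^{T_0}$, and it is $T_0|\mathcal A|^{T_0}$-Lipschitz in $\pi$ for the supremum norm.

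Set $\zeta=\varepsilon/(8DHK^2|\mathcal A|)$. Take a net of $\Pi_\beta$ with mesh $\zeta/(4T_0|\mathcal A|^{T_0})$. The logarithm of its size is $O\big(K|\mathcal A|\log(T_0|\mathcal A|^{T_0}/\zeta)\big)$. Apply Hoeffding's inequality with accuracy $\zeta/2$ and a union bound over the net and the entries. With the stated number of episodes, and with probability at least $\frac23$, all entries are then $\zeta$-accurate for all $\pi\in\Pi_\beta$.

On this event, (8), (9) and coverage give

$$\mathcal L(\pi,\hat M_\pi)\le\frac\varepsilon2+4DHK^2|\mathcal A|\,\zeta=\varepsilon\qquad\text{for every }\pi\in\Pi_\beta.$$

*Choosing the policy.* The weights are positive, so the set where $\hat\nu_\pi=0$ does not depend on $\pi$. Hence $\hat M_\pi$ is continuous in $\pi$, and so is the advantage $\hat A^\pi$ of $\pi$ in $\hat M_\pi$.

Map $\pi$ to the set of $\pi'\in\Pi_\beta$ that maximize $\sum_a\pi'(a\mid z)\hat A^\pi(z,a)$ at every $z$. This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem, it has a fixed point $\pi$, and $G(\pi,\hat M_\pi)=0$. Selecting it requires no further samples. This proves Theorem 4 and Theorem 1(c). ∎

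## D Representations with Memory: Proof of Theorem 5

The construction uses a telescoping argument akin to potential-based shaping (Ng et al., 1999). Add the coordinate
$$m_0=0,\qquad m_{t+1}=\gamma m_t+\bar A^\pi(z_t,a_t),$$
which stays in $[-2H^2,2H^2]$. The new model draws $z'\sim\bar P(\cdot\mid z,a)$, updates $m$ by the same rule, and has reward

$$\bar R'(z,m,a)=\bar R(z,a)-\frac{1-\gamma^2}\gamma\,m.$$

It predicts the next value of $m$ exactly, so the transition loss is unchanged.

Let $V'(z,m)=\bar V^\pi(z)-m/\gamma$. For every action $a$,

$$\bar R'(z,m,a)+\gamma\,\mathbb EV'(z',m')=\bar Q^\pi(z,a)-\frac{1-\gamma^2}\gamma m-\gamma m-\bar A^\pi(z,a)=V'(z,m).$$

Thus $V'$ is the bounded solution of the new model's Bellman optimality equation, and every action is optimal. In particular, $\pi$ is optimal.

Under $\pi$ in the true environment, the variables $\bar A^\pi(z_t,a_t)$ are martingale differences. Hence

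$$\mathbb E\,m_T^2=\sum_{t\ge0}(1-\gamma)\gamma^t\sum_{\tau<t}\gamma^{2(t-1-\tau)}\,\mathbb E\big[\bar A^\pi(z_\tau,a_\tau)^2\big]=\frac{\gamma\,\varsigma^2}{1-\gamma^3}.$$

The reward loss therefore increases by at most

$$\frac{1-\gamma^2}\gamma\sqrt{\mathbb E\,m_T^2}=\frac\varsigma{\sqrt H}\cdot\frac{1+\gamma}{\sqrt{\gamma(1+\gamma+\gamma^2)}}\le\frac{2\varsigma}{\sqrt H},$$

where we used $\gamma\ge\frac12$. ∎

For the models $\bar M_\pi$ of Appendix B, $\varsigma\le\lambda$ and $\lambda/\sqrt H\le L/20$. This justifies the remark after Theorem 5.
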